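\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem*{assumptions*}{Assumptions}

\title{How Many Discoveries Must the $+1$ Cost?\\
A Sharp Threshold for Competition-Based FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajchert and Keich showed that at FDR levels $\alpha=1/b$, $b$ an integer, the $+1$ of knockoff+ and target-decoy competition cannot be replaced by a smaller multiple $t$ of $\alpha$. We ask how close any procedure, possibly randomized, can come to the resulting discovery list on every input while controlling the FDR for independent nulls. For $0\le t<(2+\alpha)/3$ the smallest possible shortfall with $n$ hypotheses has order exactly $\sqrt n$, whereas for $t>(2+\alpha)/3$ it is bounded, by a constant we do not compute. We find the corresponding threshold for Selective SeqStep+ at all rational parameters.
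\end{abstract}

\section{Introduction}

A multiple testing procedure receives p-values $p_1,\dots,p_n$ for the null hypotheses $H_1,\dots,H_n$ and reports some of the hypotheses as discoveries. Its false discovery proportion (FDP) is the fraction of true nulls among those reported, or zero if none are reported. Its false discovery rate (FDR) is the expected FDP \cite{bh}. We call a procedure \emph{valid} if its FDR is at most $\alpha$ whenever the true null p-values are i.i.d., satisfy $P(p_j\le y)\le y$ for all $y\in(0,1)$, and are independent of the false null p-values. This is the setting of Barber and Cand\`es \cite{bc}.

In competition-based testing the hypotheses come in a prescribed order. Given $c\in(0,1)$, call $H_j$ a \emph{target win} if $p_j\le c$ and a \emph{decoy win} otherwise, and let $T_k$ and $D_k$ count the two kinds among the first $k$ hypotheses. The procedure $SSS_t+$ reports all target wins up to the largest $k$ for which
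\[
\frac{D_k+t}{T_k\vee1}\le\frac{1-c}{c}\,\alpha,
\]
and reports nothing if there is no such $k$. We write $R_t$ for its number of discoveries. The choice $t=1$ is Selective SeqStep+ (SSS+), which is valid \cite{bc,he}. With $c=1/2$ it is the final step of knockoff+, and of target-decoy competition (TDC) \cite{elias} with the $+1$ correction. The choice $t=0$ is the uncorrected rule.

He et al.\ \cite{he} showed that no $t<1$ is valid for all parameters at once. Rajchert and Keich \cite{rk} fixed the parameters. Writing $\frac{1-c}{c}\alpha=a/b$ in lowest terms, and assuming $a<b$ and $c\le1/2$, they placed the true nulls periodically so that $SSS_t+$ is invalid for every $t\le1-a/b$. When $a=1$, as in TDC at the customary levels, this rules out every reduction of the $+1$ that changes the discovery list.

These results forbid reporting exactly the list of $SSS_t+$, but they do not say how much of it has to be given up. SSS+ can give up all of it. For instance, let $a=1$, let $bt<b$ be an integer, and follow $bt$ target wins by many blocks of one decoy win and $b$ target wins. Then $R_t$ grows linearly in $n$ while $R_1=0$. Later work has enlarged the lists of knockoff+ and SSS+ by conditional calibration \cite{lfl} and by anchoring \cite{ramdas}, so SSS+ is not the best valid procedure. We know of no earlier bound on how close such improvements can come to $SSS_t+$.

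We therefore define the \emph{shortfall} $\Delta_n(t)$ as the least integer $\Delta\ge0$ for which some valid procedure always makes at least $R_t-\Delta$ discoveries. The procedure may use the full p-values, may report any set of hypotheses, and may be randomized. ``Always'' means with probability one on every input. For rational $\frac{1-c}{c}\alpha=a/b$ and $t\in\{0,1/b,\dots,1\}$ we find a constant $t^*$ such that
\[
\Delta_n(t)=
\begin{cases}
\Theta(\sqrt n)&\text{if }t<t^*,\\
o(\sqrt n)&\text{if }t=t^*,\\
O(1)&\text{if }t>t^*.
\end{cases}
\]
For TDC at level $\alpha=1/b$ we have $t^*=(2+\alpha)/3$. Thus about two thirds of the $+1$ is needed in a sense that applies to all procedures, and the rest can be exchanged for a bounded number of discoveries.

Section 2 defines $t^*$. Section 3 constructs the example behind the lower bound, and Section 4 shows that neither its order nor its range of $t$ can be improved.

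\section{The Critical Constant}

\begin{assumptions*}\
\begin{enumerate}
\item $\alpha,c\in(0,1)$ and $\frac{1-c}{c}\alpha=a/b$, where $a$ and $b$ are coprime positive integers.
\item $t\in[0,1]$ and $bt$ is an integer.
\end{enumerate}
\end{assumptions*}

We do not require $c\le1/2$ or $a<b$. Taking $bt$ to be an integer loses nothing, because $SSS_t+$ depends on $t$ only through $\lceil bt\rceil$ \cite[Theorem 1]{rk}. Put
\[
m=a+b,\qquad q=a/m,\qquad \pi=1-c,\qquad s=b(1-t),\qquad h_i=bt+(i-1)m .
\]
Since $\alpha<1$, we have $q<\pi$. The \emph{label} $x_j$ is $1$ for a decoy win and $0$ for a target win. Let
\[
S_k=aT_k-bD_k=ak-mD_k,\qquad \kappa_i=\max\{k\ge0:S_k\ge h_i\},
\]
with $\max\emptyset=0$. Then $SSS_t+$ reports the target wins up to $\kappa_1$. We abbreviate
\[
\kappa=\kappa_0,\qquad G=S_\kappa-h_0,\qquad \hat T=T_\kappa+1.
\]
The \emph{overshoot} $G$ lies in $\{0,\dots,b-1\}$ unless $\kappa$ is the last index, and
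\begin{equation}\label{count}
bD_\kappa=a\hat T+s-G.
\end{equation}

A \emph{configuration} declares each hypothesis to be a true null, a false null with label $0$, or a false null with label $1$. The true null labels are independent Bernoulli($\pi$) variables. If $j$ is a true null and $e_j$ is the $j$th unit vector, then for any $f\ge0$,
\begin{equation}\label{flip}
E[f(x);\,x_j=1]=\frac{\pi}{c}\,E[f(x+e_j);\,x_j=0].
\end{equation}
Consider a procedure that uses only the labels and reports a set $\mathcal R$ of target wins. Let $f_j(x)$ be the conditional expectation of $1\{j\in\mathcal R\}/(|\mathcal R|\vee1)$ given $x$. By \eqref{flip},
\begin{equation}\label{loo}
\mathrm{FDR}=\alpha\,Eu,\qquad u=\frac ba\sum_{j\text{ true null},\ x_j=1}f_j(x-e_j).
\end{equation}
This leave-one-out device goes back to Barber, Cand\`es and Samworth \cite{bcs}; see also \cite{soloff}.

Changing a decoy win $j$ into a target win adds $m$ to $S_k$ for all $k\ge j$. Hence $SSS_t+$ reports $j$ on the input $x-e_j$ if and only if $j\le\kappa(x)$. In that case its cutoff is $\kappa(x)$ and its list has size $\hat T(x)$. If all decoy wins are true nulls, \eqref{count} and \eqref{loo} therefore give
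\begin{equation}\label{exact}
\mathrm{FDR}(SSS_t+)=\alpha+\alpha\,E\Big[\frac{s-G}{a\hat T}\Big].
\end{equation}

The periodic construction of \cite{rk} works by making $G$ small. The constant $t^*$ comes from the overshoot of an unstructured sequence. For $G_0\in\{0,\dots,b-1\}$ and a binary sequence $\xi$, define
\[
Z_j=G_0+\sum_{i\le j}(m\xi_i-a),\qquad \theta_i=\min\{j\ge0:Z_j\ge im\},\qquad G_i=Z_{\theta_i}-im .
\]
The steps of $Z$ are $+b$ and $-a$, so the finite $\theta_i$ are distinct. We apply this notation to the data by reading backwards from $\kappa$:
\begin{equation}\label{back}
G_0=G,\qquad \xi_j=x_{\kappa+1-j}\ \ (j\le\kappa),\qquad \xi_j=0\ \ (j>\kappa).
\end{equation}
Then $Z_j=S_{\kappa-j}-h_0$ for $j\le\kappa$, and $\theta_i=\kappa-\kappa_i$ whenever $S$ reaches $h_i$.

Let $P_0$ be the law under which the $\xi_j$ are independent Bernoulli($q$), so that $Z$ has no drift. Let $\Lambda\in\{1,\dots,b\}$ be the first positive value of $Z_j-Z_0$. Coprimality gives $P_0(\Lambda=1)>0$: choose $i,j\ge0$ with $ib-ja=1$, and take $j$ steps down followed by $i$ steps up. By the renewal theorem \cite[Ch.~XI]{feller}, $P_0(G_i=g'\mid G_0=g)\to P_0(\Lambda>g')/E_0\Lambda$ as $i\to\infty$. Thus, for every $g$,
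\begin{equation}\label{renewal}
\gamma_i(g):=E_0[G_i\mid G_0=g]\ \longrightarrow\ \gamma:=\frac{E_0[\Lambda(\Lambda-1)]}{2E_0\Lambda}.
\end{equation}
We define
\[
t^*=1-\gamma/b,\qquad\text{so that}\qquad s-\gamma=b(t^*-t).
\]

\begin{example}
Let $a=1$ and start $Z$ at $0$. By time reversal, the expected number of visits to $-i$ before the first return to $[0,\infty)$ equals the probability that the walk ever has a new minimum equal to $-i$, which is $1$. The first return is therefore uniform on $\{0,\dots,b\}$, and $\Lambda$ is uniform on $\{1,\dots,b\}$. This gives $\gamma=(b-1)/3$ and $t^*=(2+1/b)/3$. For $c=1/2$ and $\alpha=0.05$ we get $t^*=41/60$.
\end{example}

Below, $C$ and $\epsilon$ denote positive constants that may change from line to line. They never depend on $n$, on the configuration, or on the parameter $r$ of Section 4.

\section{When Many Discoveries Must Be Lost}

\subsection{The Construction}

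A general procedure can defeat a periodic example by avoiding the positions of its true nulls. We need an example in which no target win is much more likely to be a true null than the average one. Let
\[
n_0=\lceil\sqrt n\rceil,\qquad z_j=\frac{n}{n-j+n^{3/4}},\qquad
q_j=\begin{cases}0,&j\le n_0,\\ q+z_j/\sqrt n,&n_0<j\le n.\end{cases}
\]
Since $z_j\le n^{1/4}$, we have $q_j<\pi$ for large $n$. Independently for each $j$, make $H_j$ a true null with probability $q_j/\pi$. Given these choices the p-values are independent, uniform on $(0,1)$ for true nulls and uniform on $(0,c)$ for false nulls.

The labels are then independent Bernoulli($q_j$), and every decoy win is a true null. By conditioning on the set of true nulls, any valid procedure has $E(\mathrm{FDP})\le\alpha$ in this model.

\begin{theorem}\label{lower}
Suppose Assumptions 1 and 2 hold and $t<t^*$. There is an $\epsilon>0$ such that, for all large $n$, every procedure that always makes at least $R_t-\epsilon\sqrt n$ discoveries has $E(\mathrm{FDP})>\alpha$ in this model. In particular $\Delta_n(t)>\epsilon\sqrt n$.
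\end{theorem}

\begin{proof}
We show that $SSS_t+$ exceeds its level by order $1/n$, and that giving up $\Delta$ discoveries recovers only $O(\Delta n^{-3/2})$. Two lemmas are proved in the supplementary. Lemma \ref{tails} gives $\kappa\ge\kappa_1\ge n_0$ and
\begin{equation}\label{moments}
E(n/\kappa_1)^2\le C,\qquad Ez_\kappa^2\le C,\qquad P(\kappa=n)=o(1/n),
\end{equation}
and Lemma \ref{overshoot} gives $E[(G-\gamma)n/\kappa;\,\kappa<n]\to0$.

The integrand in \eqref{exact} is bounded, and on $\{\kappa<n\}$ equation \eqref{count} gives $\hat T=b\kappa/m+O(1)$. Consequently
\begin{equation}\label{excess}
n\Big(\frac{\mathrm{FDR}(SSS_t+)}{\alpha}-1\Big)
=\frac{m(s-\gamma)}{ab}\,E\Big[\frac n\kappa;\,\kappa<n\Big]+o(1)
\ge\frac{m(t^*-t)}{a}-o(1).
\end{equation}

We compare other procedures with $SSS_t+$ through posterior null probabilities, as in \cite{suncai}. Given the p-values, a decoy win is certainly a true null, and a target win $j$ is a true null with probability
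\[
\lambda_j=\frac c\pi\,\frac{q_j}{1-q_j}.
\]
These numbers are nondecreasing in $j$. They vanish for $j\le n_0$ and otherwise lie in $[\alpha,\alpha+Cz_j/\sqrt n]$. Let $\bar\lambda(i)$ be their average over the first $i$ target wins, and write $R=R_t$. The conditional expected FDP of $SSS_t+$ is $\bar\lambda(R)$. That of any list with at least $R-\Delta$ members is at least $\bar\lambda(R-\Delta)$.

Let $\Delta\le n_0/2$ be an integer. Since $R\ge n_0$, we have $\bar\lambda(R-\Delta)\ge\alpha(1-2n_0/R)$, and so
\[
\bar\lambda(R)-\bar\lambda(R-\Delta)
\le\frac\Delta R\big(\lambda_\kappa-\bar\lambda(R-\Delta)\big)
\le\frac\Delta R\Big(\frac{Cz_\kappa}{\sqrt n}+\frac{2n_0}{R}\Big).
\]
From $S_{\kappa_1}\ge0$ we get $R\ge b\kappa_1/m$. By \eqref{moments} and the Cauchy--Schwarz inequality, the last expression has expectation at most $C\Delta n^{-3/2}$. If $\Delta\le\epsilon\sqrt n$ with $\epsilon$ small, this is less than the excess $\mathrm{FDR}(SSS_t+)-\alpha$ given by \eqref{excess}.
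\end{proof}

\section{When Few Discoveries Need Be Lost}

\subsection{The Construction}

We shorten the list in one of two ways. The first uses only the labels near the cutoff. A \emph{view} of length $\ell$ is a vector $v=(g;v_1,\dots,v_\ell)$ with $g\in\{0,\dots,b-1\}$ and binary $v_i$. A \emph{deletion rule} $U$ of length $\ell$ assigns to each view a set $U(v)\subset\{i:v_i=0\}$. We also regard it as a rule of any greater length.

The second uses the shape of the whole path. Fix an integer $A\ge2$, to be chosen in Lemma \ref{gain} in terms of $\alpha$ and $c$. For $x\in\{0,1\}^k$ put
\begin{equation}\label{chi}
\chi_k(x)=\sum_{L}\frac kL\Big(1-\frac{A}{\sqrt L}\max_{L\le j\le k}(S_j-S_k)\Big)_+,
\end{equation}
where $L$ runs over the powers of two with $2^{-A^2}k<L\le k/2$. Let $\bar\chi_{k,d}$ be the average of $\chi_k$ over the vectors with $d$ ones.

The procedure has three further parameters: a number $\delta\ge0$, a large integer $r$, and a probability distribution $\sigma$ on the deletion rules of length $r$.
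\begin{enumerate}[(I)]
\item Append an infinite sequence of independent Bernoulli($\pi$) labels to the data, and apply $SSS_t+$. Since $q<\pi$, its cutoff $k=\kappa_1$ is almost surely finite.
\item If the list has at most $4br$ members, report nothing.
\item Otherwise toss a fair coin. On heads, draw $U$ from $\sigma$, form the view $v=(S_k-h_1;x_k,\dots,x_{k-r+1})$, and delete the hypotheses $k+1-i$ with $i\in U(v)$. On tails, apply the random thinning of Lemma \ref{thin}, which is built from $\delta\chi_k$ and removes nothing when $\delta=0$.
\item Report the remaining members whose index is at most $n$.
\end{enumerate}

\begin{theorem}\label{upper}
Suppose Assumptions 1 and 2 hold. There is a constant $C_1=C_1(\alpha,c)$ with the following property. For every $\delta\ge0$ with $\delta>2(t^*-t)$ there are $r$ and $\sigma$, not depending on $n$, such that the procedure is valid for every $n$ and always reports all but at most $C_1\delta\sqrt{R_t}+4br$ of the discoveries of $SSS_t+$.
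\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions 1 and 2, $\Delta_n(t)=\Theta(\sqrt n)$ if $t<t^*$, $\Delta_n(t)=o(\sqrt n)$ if $t=t^*$, and $\Delta_n(t)=O(1)$ if $t>t^*$.
\end{corollary}

\begin{proof}[Proof of Corollary]
The lower bound is Theorem \ref{lower}. For the upper bounds use $R_t\le n$ and take, respectively, $\delta=3$, an arbitrarily small $\delta>0$, and $\delta=0$.
\end{proof}

For TDC at $\alpha=0.05$, the rule with $t=0.95$ is already invalid \cite{rk}. By Corollary \ref{cor}, a valid procedure can nevertheless stay within a bounded number of discoveries of the rule with $t=0.70$. No valid procedure can stay within $o(\sqrt n)$ discoveries of the rule with $t=0.65$.

\begin{proof}[Proof of Theorem \ref{upper}]
The lemmas quoted below are stated and proved in the supplementary. The original list consists of the first $R_t$ members of the list in (I). Step (II) removes at most $4br$ of them, a deletion rule at most $r$, and the thinning at most $C_1\delta\sqrt{R_t}+2$ by Lemma \ref{thin}. It remains to prove validity.

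\emph{Reduction to configurations.} Condition on the false null p-values. A true null label with $P(x_j=0)=c'\le c$ can be generated as a Bernoulli($\pi$) variable with probability $c'/c$, and as the constant $1$ otherwise. Condition on these choices too. A hypothesis whose label is the constant $1$ is never reported, so we may count it as a false null. Count the appended hypotheses as true nulls; then (IV) can only lower the FDP. It thus suffices to show that (I)--(III) has FDR at most $\alpha$ in every infinite configuration with finitely many false nulls.

\emph{A least favourable prior.} Suppose that for every large $r$ no $\sigma$ achieves this. The FDR is linear in $\sigma$, and $\sigma$ ranges over a finite-dimensional simplex. By compactness, finitely many configurations suffice to defeat all $\sigma$. By von Neumann's minimax theorem, there is a prior on these configurations under which \emph{every} deletion rule of length $r$ gives an FDR above $\alpha$. Let $E_r$ denote expectation under this prior. Let $N_k$ count the true nulls among the first $k$ hypotheses, and reweight:
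\[
w=\frac1{N_\kappa\vee r},\qquad \tilde E_r[\,\cdot\,]=\frac{E_r[w\,\cdot\,]}{E_rw}.
\]
Write $\tilde P_r$ for the corresponding probability. The sequence $(G_0,\xi)$ of \eqref{back} takes values in a compact space, so along a subsequence of $r$ its law under $\tilde P_r$ converges to some $Q$.

\emph{The contradiction.} For a deletion rule $U$ of length $\ell$, let $V=(G_0;\xi_1,\dots,\xi_\ell)$ and
\[
\Psi_U=\#\{i\le\ell:\xi_i=1,\ i\in U(V-e_i)\}-\frac ab\,|U(V)|.
\]
Lemmas \ref{tight} and \ref{gain} turn the failure of FDR control into the inequality
\begin{equation}\label{key}
E_QG_0+\frac b2E_Q\Psi_U+\frac{b\delta}2\le s\qquad\text{for every deletion rule }U.
\end{equation}
Lemma \ref{limit} shows that $Q$ is invariant under moving from $\theta_0$ to $\theta_1$, and that $\theta_1$ has a polynomial tail. It also deduces from \eqref{key} that the conditional odds of a decoy win under $Q$ never exceed $a/b$. Lemma \ref{rigid} shows that these three properties force $E_QG_0\ge\gamma$. Taking $U\equiv\emptyset$ in \eqref{key} now gives $\delta\le2(s-\gamma)/b=2(t^*-t)$, contrary to the choice of $\delta$.
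\end{proof}

\section{Discussion}

Our results separate two reasons for the $+1$. One is that the true nulls can be aligned with the positions at which the rejection boundary moves, as in \cite{rk}. Deleting a bounded number of discoveries compensates for this. The other is present even when the null probability increases smoothly along the ranking, as in Section 3. It accounts for the part $t^*$ of the correction, and no procedure avoids it at a worst-case cost of $o(\sqrt n)$.

The lower bound concerns guarantees that hold with probability one. The loss averaged over a procedure's own randomization is easy to bound. In the spirit of stochastic rounding \cite{xr}, report the list of $SSS_t+$, with cutoff $k$, with probability $\min\{1,aT_k/(b(D_k+1))\}$, and otherwise report nothing. This is valid by the martingale argument of \cite{bc} and loses at most $b/a$ discoveries on average, but it sometimes discards an arbitrarily long list.

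Theorem \ref{upper} is an existence result rather than a practical method: the procedure is randomized, and the proof gives no value for $r$. We also do not know whether $\Delta_n(t^*)$ is bounded when $bt^*$ is an integer, as it is for TDC at $\alpha=0.1$ and $\alpha=0.01$. Irrational values of $\frac{1-c}{c}\alpha$ are not covered.

\section*{Supplementary}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$m,\ q,\ \pi,\ s$&$a+b$,\ \ $a/m$,\ \ $1-c$,\ \ $b(1-t)$\\
$\kappa_1$&cutoff of $SSS_t+$\\
$\kappa=\kappa_0$&cutoff when the threshold for $S$ is lowered by $m$\\
$G,\ \hat T$&$S_\kappa-h_0$,\ \ $T_\kappa+1$\\
$N_k$&true nulls among the first $k$ hypotheses\\
$I_k,\ D^0_k$&true null target wins and true null decoy wins among them\\
$F_k$&false null decoy wins among them\\
$\hat\pi_j$&fraction of decoy wins among the first $j$ true nulls\\
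$w_i$&$1/(N_{\kappa_i}\vee r)$, so that $w=w_0\le w_1$\\
$\chi,\ \bar\chi$&$\chi_\kappa(x_1,\dots,x_\kappa)$,\ \ $\bar\chi_{\kappa,D_\kappa}$\\
\hline
\end{tabular}
\caption{Notation}
\end{table}

We use four standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{hoeffding}. For $k$ independent centred variables, each with range of length at most $m$, the largest partial sum is at least $y>0$ with probability at most $e^{-2y^2/(km^2)}$. The same holds for martingale differences, and for the final sum in sampling without replacement.
\item \emph{Harris's inequality} \cite{harris}. Under a product measure on $\{0,1\}^k$, an increasing function and a decreasing function have nonpositive covariance.
\item A centred random walk with finite positive variance stays positive for $k$ steps with probability $O(k^{-1/2})$ \cite[XII.7 and XVIII.5]{feller}.
\item If $d=qk+O(1)$ ones are placed uniformly among $k$ positions, then $(S_{\lfloor k\tau\rfloor}/\sqrt{abk})_{0\le\tau\le1}$ converges in law to a Brownian bridge \cite[Theorem 24.1]{billingsley}.
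\end{itemize}

\section*{Lemmas for Theorem \ref{lower}}

Both lemmas concern the model of Section 3.

\begin{lemma}\label{tails}
For large $n$ we have $\kappa\ge\kappa_1\ge n_0$, and \eqref{moments} holds.
\end{lemma}

\begin{proof}
The first claim follows from $S_{n_0}=an_0\ge h_1$. For $k\ge n_0$,
\[
ES_k=an_0-\frac m{\sqrt n}\sum_{n_0<j\le k}z_j .
\]
Since $z_j\le2$ for $j\le n/2$, we have $ES_k\ge a\sqrt n/2$ for $n_0\le k\le an/(4m)$. For these $k$, Hoeffding's inequality gives $P(\kappa_1<k)\le P(S_k<h_1)\le e^{-\epsilon n/k}$. This bounds $E(n/\kappa_1)^2$.

Comparison with an integral gives $\sum_{j\le k}z_j\ge n\log z_k$. Hence $h_0-ES_{k'}\ge m\sqrt n(\log z_k-C)$ for all $k'\ge k\ge n_0$, and so
\[
P(\kappa\ge k)\le\exp\{-2(\log z_k-C)_+^2\}.
\]
As $z_k$ is increasing and $z_n=n^{1/4}$, the other two bounds follow.
\end{proof}

\begin{lemma}\label{overshoot}
$E[(G-\gamma)n/\kappa;\,\kappa<n]\to0$ as $n\to\infty$.
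\end{lemma}

\begin{proof}
By Lemma \ref{tails}, $n/\kappa$ is uniformly integrable. We may therefore replace it by $\phi(\kappa/n)$, where $\phi$ is continuous on $[0,1]$ and vanishes on some $[0,\eta]$ with $\eta>0$. We may also ignore the event $\kappa=n$. The estimates below are uniform in $k\in[\eta n,n)$.

Write $ak-h_0=md_k+g(k)$ with $0\le g(k)<m$. On $\{\kappa_i=k\}$ we have $S_k-h_i=g(k)$, and
\[
\{\kappa_i=k\}=\{D_k=d_k-i\}\cap\{S_{k'}-S_k<-g(k)\text{ for all }k'>k\}.
\]
The two events on the right are independent, and the second does not involve $i$. The odds $q_j/(1-q_j)$ tend to $a/b$ uniformly in $j>n_0$, so
\begin{align*}
d\,P(D_k=d)&=\sum_{n_0<j\le k}\frac{q_j}{1-q_j}P(x_j=0,\,D_k=d-1)\\
&=\Big(\frac ab+o(1)\Big)(k-n_0-d+1)\,P(D_k=d-1).
\end{align*}
For $d=qk+O(1)$ the ratio of the two probabilities therefore tends to $1$. Hence, for fixed $i$, $P(\kappa_i=k)=(1+o(1))P(\kappa=k)$ and
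\begin{equation}\label{same}
E[\phi(\kappa/n)g(\kappa)]=E[\phi(\kappa_i/n)g(\kappa_i)]+o(1).
\end{equation}

Given $\kappa=k$, the first $k$ labels have their product law conditioned on $D_k=d_k$. Exchanging two labels in $(n_0,k]$ changes the probability of an outcome by a factor $1+o(1)$. Thus, even after conditioning on a fixed number of labels, all remaining positions in $(n_0,k]$ have the same probability of a decoy win up to $o(1)$. These probabilities sum to $qk+O(1)$, so each is $q+o(1)$.

It follows that, given $\kappa=k$, any fixed initial segment of the sequence $\xi$ in \eqref{back} converges in law to $P_0$. Since $\theta_i$ is finite $P_0$-almost surely, the right side of \eqref{same} equals $E[\phi(\kappa/n)\gamma_i(G);\,\kappa<n]+o(1)$. Now let $i\to\infty$ and use \eqref{renewal}.
\end{proof}

\section*{Lemmas for Theorem \ref{upper}}

All configurations are now infinite, with finitely many false nulls. In particular $G<b$, and \eqref{count} gives $D_\kappa=q\kappa+O(1)$ and $\hat T=b\kappa/m+O(1)$. We take $r$ large in terms of $A$ and $\delta$, and limits are as $r\to\infty$. Unless stated otherwise, constants may depend on $A$, $\delta$ and a fixed deletion rule.

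The first lemma combines the generator approach to Stein's method \cite{barbour} with systematic sampling \cite{madow}.

\begin{lemma}\label{thin}
There is a random thinning of the lists with more than $4br$ members that has the following properties, where $C_1$ depends only on $a$, $b$ and $A$.
\begin{enumerate}[(a)]
\item For every $R'$, it removes at most $C_1\delta\sqrt{R'}+2$ of the first $R'$ members.
\item Its functions $f_j$, defined as in \eqref{loo}, satisfy the following whenever $\hat T>4br$. For each decoy win $j\le\kappa$ we have $\hat Tf_j(x-e_j)\in[1/2,3/2]$, and the sum of these numbers is $D_\kappa-\delta(\bar\chi-\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the vectors in $\{0,1\}^k$ with $d\ge1$ ones, and call two of them adjacent if they differ by one exchange. An exchange moves each $S_j$ by at most $m$ and fixes $S_k$. So $\chi_k$ differs by at most $C_A/\sqrt k$ between adjacent vectors, where $C_A$ depends only on $m$ and $A$.

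Let $\mathsf P$ be the Markov kernel that turns a uniformly chosen one into a zero, and then a uniformly chosen zero into a one. It is symmetric, irreducible and aperiodic. Couple two adjacent states by making the same choices in both, except that the two discrepant positions are paired with each other. The states remain adjacent or equal, and become equal with probability at least $1/d$ at each step. Hence
\[
\psi=\frac1d\sum_{i\ge0}\mathsf P^i(\chi_k-\bar\chi_{k,d})
\]
solves $d(\psi-\mathsf P\psi)=\chi_k-\bar\chi_{k,d}$, and it too differs by at most $C_A/\sqrt k$ between adjacent vectors.

Suppose the list has cutoff $k$, and that the vector $x'$ of the first $k$ labels has $d-1$ ones. The list has $R=k-d+1$ members. For each member $j$ put
\[
f_j=\frac1R\Big(1+\delta\Big[\psi(x'+e_j)-\frac1R\sum_{i:x'_i=0}\psi(x'+e_i)\Big]\Big).
\]
Then $\sum_jf_j=1$ and $|Rf_j-1|\le\eta:=\delta C_A/\sqrt k\le1/2$. With $R^-=\lfloor R/(1+\eta)\rfloor$ we have $R^-f_j\in[1-2\eta-1/R,\,1]$.

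Lay half-open intervals of lengths $R^-f_j$ end to end, in the order of the list. Keep the members whose intervals meet a uniformly shifted copy of $\mathbb Z$. Exactly $R^-$ members are kept, and $j$ is kept with probability $R^-f_j$, so $f_j$ has the meaning it has in \eqref{loo}. Among the first $R'$ members at least $R'(1-2\eta-1/R)-1$ are kept. As $R'\le R\le k$, this proves (a) with $C_1=2C_A$.

For (b), take $k=\kappa$, $d=D_\kappa$ and $x'=x-e_j$, restricted to the first $k$ labels, so that $R=\hat T$. Summing over the $d$ decoy wins gives
\[
\sum_j\hat Tf_j(x-e_j)=d+\delta d(\psi-\mathsf P\psi)(x)=d+\delta(\chi-\bar\chi).\qedhere
\]
\end{proof}

\begin{lemma}\label{load}
Use a fixed deletion rule $U$ of length $\ell\le r$ in (III), and put $\Psi=\frac12\Psi_U+\frac\delta2(\bar\chi-\chi)$, which is bounded. If $\hat T\le4br$ then $u=0$. Otherwise
\[
u\le\frac{2bN_\kappa}{\hat T}\quad\text{and}\quad u\le1-\frac{X}{a\hat T},\qquad\text{where }X=G-s+b\Psi+\frac{bF_\kappa}4-\frac C{\hat T}.
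\]
\end{lemma}

\begin{proof}
Only decoy wins $j\le\kappa$ contribute to $u$, and for these the list of $x-e_j$ has size $\hat T$. This gives the first claim. Let $\hat T>4br$, and consider the deletion step alone.

If $j\le\kappa-\ell$, the view of $x-e_j$ is $V$, so
\[
\hat Tf_j(x-e_j)=\frac{\hat T}{\hat T-|U(V)|}=1+\frac{|U(V)|}{\hat T}+O(\hat T^{-2}).
\]
There are $a\hat T/b+O(1)$ such decoy wins. If $j=\kappa+1-i$ with $i\le\ell$, the view is $V-e_i$, and $\hat Tf_j(x-e_j)=1\{i\notin U(V-e_i)\}+O(1/\hat T)$. The sum over all decoy wins is therefore $D_\kappa-\Psi_U+O(1/\hat T)$.

Averaging with Lemma \ref{thin}(b), the corresponding sum for (III) is $D_\kappa-\Psi+O(1/\hat T)$, and each of its terms lies in $[1/4,2]$. The upper bound on the terms gives the first inequality. Leaving out the false nulls lowers the sum by at least $F_\kappa/4$, and \eqref{count} then gives the second.
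\end{proof}

\begin{lemma}\label{wald}
In any configuration, for $i\in\{0,1\}$ and $\nu=N_{\kappa_i}\vee r$,
\[
E(\hat\pi_\nu-\pi)^2\le Ew_i\qquad\text{and}\qquad E\big[w_i;\,|\hat\pi_\nu-\pi|>r^{-1/4}\big]\le r^{-1/2}Ew_i .
\]
\end{lemma}

\begin{proof}
Let $y_1,y_2$ be the first two true null labels. The event $\{\nu=j\}$ is invariant under permutations of the first $j$ true null labels. Therefore
\[
0=E[(y_1-\pi)(y_2-\pi)]=E\Big[(\hat\pi_\nu-\pi)^2-\frac{\hat\pi_\nu(1-\hat\pi_\nu)}{\nu-1}\Big].
\]
The last fraction is at most $1/\nu=w_i$, which gives the first bound. The second follows from $w_i\le1/r$ and Chebyshev's inequality.
\end{proof}

Let $\mathcal E=\{N_\kappa\ge r,\ \hat T>4br\}$, and recall the laws $\tilde P_r$ from the proof of Theorem \ref{upper}.

\begin{lemma}\label{tight}\
\begin{enumerate}[(a)]
\item $\tilde P_r(\mathcal E)\to1$, and $N_\kappa/\kappa\to q/\pi$ in $\tilde P_r$-probability.
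\item $\limsup\tilde P_r(F_\kappa>y)\le C/y$ for all $y>0$.
\item For every fixed $U$, $\limsup\tilde E_r[G+b\Psi;\,\mathcal E]\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $U$ and let $Y=(1-u)/w$. By the choice of the prior $E_ru>1$, so $\tilde E_rY<0$. Outside $\mathcal E$, Lemma \ref{load} gives $u\le1/2$, and hence $Y\ge r/2$. On $\mathcal E$ it gives
\begin{equation}\label{Y}
Y\ge\frac{N_\kappa}{a\hat T}\,X.
\end{equation}
Here $X\ge-C$ and $N_\kappa\le\kappa\le C\hat T$. Thus $Y\ge-C$ everywhere, so $\tilde E_rY_+\le C$ and $\tilde P_r(\mathcal E)\to1$.

By \eqref{Y}, $X_+/\hat T\le aY_+/r$ on $\mathcal E$. It follows that $F_\kappa/\kappa\to0$, and so $D^0_\kappa/\kappa\to q$, in probability. Lemma \ref{wald} gives $D^0_\kappa/N_\kappa\to\pi$ in probability, which proves (a).

In particular, the bounded factor $N_\kappa/(a\hat T)$ tends in probability to a positive constant. Since $Y\ge0$ outside $\mathcal E$, \eqref{Y} implies
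\[
\limsup\tilde E_r[\min(X,y);\,\mathcal E]\le0\qquad\text{for every fixed }y>0.
\]
As $X\ge-C$, we obtain $\limsup\tilde P_r(X\ge y)\le C/y$, and (b) follows. Taking $y$ above the largest possible value of $G-s+b\Psi$ gives (c).
\end{proof}

\begin{lemma}\label{gain}
If $A$ is large enough in terms of $\alpha$ and $c$, then $\liminf\tilde E_r[\bar\chi-\chi;\,\mathcal E]\ge1$.
\end{lemma}

\begin{proof}
In this proof $C$ and $\epsilon$ depend only on $\alpha$ and $c$. We show that $\bar\chi\ge\epsilon A$ on $\mathcal E$ for large $r$, whereas $\limsup\tilde E_r[\chi;\mathcal E]\le C$.

\emph{The average $\bar\chi$.} Let $W$ be a Brownian bridge. Suppose $k\to\infty$, $d=qk+O(1)$ and $L/k\to\tau\in[2^{-A^2},1/2]$. The mean of the corresponding term of \eqref{chi} tends to
\[
\frac1\tau E\Big(1-A\sqrt{ab/\tau}\,\max_{[\tau,1]}W\Big)_+\ \ge\ \frac1{2\tau}P\Big(\max_{[\tau,1]}W\le z\Big),\qquad z=\frac{\sqrt\tau}{2A\sqrt{ab}}.
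\]
We have $P(W_\tau\le-\sqrt\tau)\ge\epsilon$. Given $W_\tau=-y\le-\sqrt\tau$, the maximum is at most $z$ with probability $1-e^{-2z(z+y)/(1-\tau)}\ge z\sqrt\tau$. So the limit is at least $\epsilon/A$. By passing to subsequences, each of the $A^2-1$ terms has mean at least $\epsilon/A$ for all large $k$. Since $\kappa\ge r$ on $\mathcal E$, the first claim follows.

\emph{The observed $\chi$.} Since $\chi\le2^{A^2+1}$, Lemma \ref{tight} lets us restrict attention to the part of $\mathcal E$ on which $\kappa\le2\pi N_\kappa/q$ and $F_\kappa\le\sqrt r$. Fix a configuration. On that event,
\[
w\chi\le C\sum_L\frac{1_{\mathcal C_L}}{L},
\]
where $L$ runs over the powers of two with $L>2^{-A^2}r$ and $F_L\le\sqrt r$, and
\[
\mathcal C_L=\Big\{N_\kappa\ge r,\ \ L\le\kappa<2^{A^2}L,\ \ \max_{j\ge L}S_j<h_0+b+\sqrt L/A\Big\}.
\]
On $\mathcal C_L$ we have $N_L\ge D^0_L=(aL-S_L)/m-F_L\ge qL/2$ for large $r$. Since $N_L\le L$, at least one of the following three cases occurs on $\mathcal C_L$.

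\emph{Case 1: $D^0_L\le\pi N_L+2A\sqrt L$.} Let $J=\lceil(b+\sqrt L/A)/m\rceil$, which is at most $\sqrt L/A$ for large $r$. For $d\le\pi N_L+2A\sqrt L$ and large $r$,
\[
\frac{P(D^0_L=d+J)}{P(D^0_L=d)}\ge\Big(\frac{\pi(N_L-d-J)}{c(d+J)}\Big)^J\ge\Big(1-\frac{CA}{\sqrt L}\Big)^J\ge\epsilon .
\]
Condition on the labels after $L$. Raising $D^0_L$ by $J$ lowers $\max_{j\ge L}S_j$ by $mJ$, and so turns an outcome in $\mathcal C_L$ into one with $\kappa<L$. This case therefore has probability at most $CP(\kappa<L)$. Moreover
\[
\sum_L\frac{1\{\kappa<L\}}L\le2w+2^{A^2+1}w\,1\{N_\kappa<r\}.
\]
By Lemma \ref{tight}(a), the $E_r$-expectation of the right side is $(2+o(1))E_rw$.

\emph{Case 2: $D^0_L>\hat\pi_{N_\kappa}N_L+A\sqrt L$.} Given $\kappa$ and $D^0_\kappa$, the true null labels up to $\kappa$ are uniformly arranged. By Hoeffding's inequality this case has conditional probability at most $e^{-2A^2}$. The relevant values of $1/L$ sum to at most $2^{A^2+1}/\kappa\le2^{A^2+1}w$. The contribution to $E\sum_L1_{\mathcal C_L}/L$ is thus at most $2Ew$.

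\emph{Case 3: $\hat\pi_{N_\kappa}-\pi>1/\sqrt L$.} The relevant values of $1/L$ sum to at most $2(\hat\pi_{N_\kappa}-\pi)^2$. By Lemma \ref{wald} the contribution is again at most $2Ew$.

Adding the three cases, averaging over the prior and dividing by $E_rw$ proves the second claim.
\end{proof}

Lemma \ref{tight}(c) and Lemma \ref{gain} together give \eqref{key}. The next two lemmas hold uniformly over configurations. Let $k_r$ be the position of the $r$th true null, and put $\kappa_i^*=\kappa_i\vee k_r$, so that $w_i=1/N_{\kappa_i^*}$. For fixed $\ell$ let
\[
V_i=(S_{\kappa_i^*}-h_i;\ x_{\kappa_i^*},\dots,x_{\kappa_i^*-\ell+1}).
\]

\begin{lemma}\label{shift}
$Ew_1=(1+o(1))Ew$, and for every function $\Phi$ with values in $[0,1]$,
\[
E[w\Phi(V_0)]=E[w\Phi(V_1)]+o(Ew).
\]
\end{lemma}

\begin{proof}
Let $k\ge k_r$, and let $j\le k-\ell$ be a true null with $x_j=0$. Then $\kappa_1^*(x)=k$ if and only if $\kappa_0^*(x+e_j)=k$, and in that case $V_1(x)=V_0(x+e_j)$. Apply \eqref{flip} to $\Phi(V_0)1\{\kappa_0^*=k\}/(N_kD^0_{k-\ell})$ and sum over $j$ and $k$. This gives
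\[
E[w\Phi(V_0)]\ge E\Big[w_1\Phi(V_1)\,\frac\pi c\,\frac{I_{\kappa_1^*-\ell}}{D^0_{\kappa_1^*-\ell}+1}\Big]\ge E[w_1\Phi(V_1)]-o(Ew_1),
\]
where the last step uses Lemma \ref{wald}. Since $w_1\ge w$, the choice $\Phi\equiv1$ proves the first claim. We may then replace $w_1$ by $w$ on the right. Applying the result to both $\Phi$ and $1-\Phi$ proves the second claim.
\end{proof}

\begin{lemma}\label{gap}
For every integer $y\ge1$,
\[
E[w_1;\ N_{\kappa_1}\ge r,\ N_\kappa-N_{\kappa_1}\ge y]\le Cy^{-0.45}Ew_1 .
\]
\end{lemma}

\begin{proof}
We may assume that $y$ is large. Write $\nu=N_{\kappa_1}$, and let $\hat\pi_{i,z}$ be the fraction of decoy wins among the true nulls numbered $i+1,\dots,i+z$. We first show that $\hat\pi_{\nu,y}$ is rarely much larger than $\pi$.

For $i\ge r$, consider the event that $S_k\ge h_1$ for some $k$ with $N_k=i$, while $S_k<h_1$ whenever $N_k\ge i+2z$. It contains $\{\nu=i\}$ and is contained in $\{i\le\nu<i+2z\}$. It is also invariant under permutations of the true null labels numbered $i+1,\dots,i+2z$. By Hoeffding's inequality,
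\[
P(\nu=i,\ \hat\pi_{i,z}-\hat\pi_{i,2z}>z^{-0.45})\le e^{-2z^{0.1}}P(i\le\nu<i+2z).
\]
Divide by $i$ and sum over $i\ge r$. Each value of $\nu$ is counted at most $2z$ times, each time with $1/i\le2z/\nu$, so the sum is at most $4z^2e^{-2z^{0.1}}Ew_1$. Now take $z=y,2y,4y,\dots$. Since $\hat\pi_{i,z}\to\pi$ almost surely as $z\to\infty$, and $\sum_{j\ge0}2^{-0.45j}<4$, we obtain
\begin{equation}\label{buffer}
E[w_1;\ \nu\ge r,\ \hat\pi_{\nu,y}>\pi+4y^{-0.45}]\le Cy^{-1}Ew_1 .
\end{equation}

Next fix $i\ge r$, put $S^*=\max\{S_k:N_k\ge i+y\}$, and let
\[
\mathcal B=\{\nu=i,\ N_\kappa\ge i+y,\ \hat\pi_{i,y}\le\pi+4y^{-0.45}\}.
\]
On $\mathcal B$ we have $S^*\in[h_0,h_1)$. Let $1\le j\le y^{0.45}$, and turn $j$ target wins among the true nulls numbered $i+1,\dots,i+y$ into decoy wins. This preserves $\nu=i$ and lowers $S^*$ by $jm$. The result lies in $\mathcal B_j=\{\nu=i,\ S^*\in[h_{-j},h_{1-j})\}$.

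An outcome with $d$ decoy wins in this block has $\binom{y-d}j$ images. Each is $(\pi/c)^j$ times as likely, and arises from at most $\binom{d+j}j$ outcomes. On $\mathcal B$ we have $d+j\le\pi y+5y^{0.55}$, so
\[
P(\mathcal B_j)\ge\min_d\Big(\frac{\pi(y-d-j)}{c(d+j)}\Big)^jP(\mathcal B)\ge(1-Cy^{-0.45})^jP(\mathcal B)\ge\epsilon P(\mathcal B).
\]
The $\mathcal B_j$ are disjoint, so $P(\mathcal B)\le Cy^{-0.45}P(\nu=i)$. Divide by $i$, sum over $i\ge r$, and add \eqref{buffer}.
\end{proof}

For a view $v$ of length $\ell$, write $Q(v)$ for the probability under $Q$ that $(G_0;\xi_1,\dots,\xi_\ell)=v$.

\begin{lemma}\label{limit}
The limit law $Q$ has the following properties.
\begin{enumerate}[(i)]
\item $Q(\theta_1>y)\le Cy^{-0.45}$ for all $y>0$.
\item Under $Q$, the sequence $(G_1;\xi_{\theta_1+1},\xi_{\theta_1+2},\dots)$ again has law $Q$.
\item $Q(v+e_j)\le\frac abQ(v)$ for every view $v$ with $v_j=0$.
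\end{enumerate}
\end{lemma}

\begin{proof}
The first coordinate of $V_i$ is nonnegative exactly when $\kappa_i\ge k_r$. So Lemma \ref{tight}(a) and Lemma \ref{shift} give $\tilde P_r(\kappa_1\ge k_r)\to1$. On that event $\theta_1=\kappa-\kappa_1$, and $S_\kappa<S_{\kappa_1}$ implies
\[
a\theta_1<m(D_\kappa-D_{\kappa_1})\le m(N_\kappa-N_{\kappa_1}+F_\kappa).
\]
By Lemmas \ref{tight}(b), \ref{shift} and \ref{gap}, $\limsup\tilde P_r(\theta_1>y)\le Cy^{-0.45}$. The event $\{\theta_1>y\}$ involves finitely many coordinates, so (i) follows.

On $\{\kappa_1\ge k_r\}$ we also have $V_0=(G_0;\xi_1,\dots,\xi_\ell)$ and $V_1=(G_1;\xi_{\theta_1+1},\dots,\xi_{\theta_1+\ell})$. Restrict to $\{\theta_1\le y\}$, pass to the limit in Lemma \ref{shift}, and let $y\to\infty$. This gives (ii).

For (iii), suppose $Q(v+e_j)-\frac abQ(v)=\eta>0$ for a view $v$ of length $\ell$. Put $V^{(i)}=(G_i;\xi_{\theta_i+1},\dots,\xi_{\theta_i+\ell})$. Given $M$ and $\ell'$, consider the deletion rule of length $\ell'$
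\[
U=\{\theta_i+j:\ 0\le i<M,\ \theta_i+\ell\le\ell',\ V^{(i)}=v\}.
\]
The $\theta_i$ are distinct, and changing $\xi_{\theta_i+j}$ alters neither $\theta_i$ nor $G_i$. Hence
\[
\Psi_U=\sum_{i<M}1\{\theta_i+\ell\le\ell'\}\Big(1\{V^{(i)}=v+e_j\}-\frac ab1\{V^{(i)}=v\}\Big).
\]
By (i) and (ii), $E_Q\Psi_U\to M\eta$ as $\ell'\to\infty$. For large $M$ this contradicts \eqref{key}.
\end{proof}

\begin{lemma}\label{rigid}
Any law $Q$ satisfying (i)--(iii) of Lemma \ref{limit} has $E_QG_0\ge\gamma$.
\end{lemma}

\begin{proof}
We first show that the total deficit of decoy wins relative to $P_0$ is small. We then show that a small mean overshoot would require a larger deficit.

By (iii), the conditional probability that $\xi_j=1$, given $G_0$ and the earlier labels, is at most $q$. We can therefore couple $\xi\le\xi^0$, where each $\xi^0_j$ is Bernoulli($q$) and independent of $G_0$ and the past of both sequences. Let $\beta_j=P(\xi_j\ne\xi^0_j)=q-Q(\xi_j=1)$. Then
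\[
m\sum_{j\le k}\beta_j=E_Q(Z_0-Z_k)\le b+\sum_{y=1}^{ak}Q(Z_k\le-y).
\]

Suppose $Z_k\le-y$. The walk driven by $\xi^0$ has step variance $ab$. By Kolmogorov's maximal inequality, with conditional probability at least $1/2$ the walk $Z$ stays negative for another $\lfloor y^2/(2ab)\rfloor$ steps. In that case the interval $[\theta_i,\theta_{i+1})$ containing $k$ is longer than $y^2/(2ab)$. Its index satisfies $i\le\max_{j\le k}Z_j/m$, which by Hoeffding's inequality exceeds $k^{0.6}+1$ with probability at most $e^{-2k^{0.2}}$. A union bound using (i) and (ii) now gives
\[
Q(Z_k\le-y)\le Ck^{0.6}y^{-0.9}+2e^{-2k^{0.2}}.
\]
Hence $\sum_{j\le k}\beta_j\le Ck^{0.7}$, and summation by parts yields
\begin{equation}\label{deficit}
\sum_{j\le k}\beta_j/\sqrt j\le Ck^{0.2}.
\end{equation}
Properties (i) and (ii) also give, as $M\to\infty$,
\begin{equation}\label{time}
Q(\theta_M>M^3)\le M\,E_Q\min(\theta_1/M^3,1)\le CM^{-0.35}\to0 .
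\end{equation}

Now suppose $E_QG_0=\gamma-2\eta$ with $\eta>0$, and put $\bar G=(G_1+\dots+G_M)/M$. By (ii) and Markov's inequality, $Q(\bar G\le\gamma-\eta)\ge\eta/\gamma$. Let $\mathcal A$ be the set of binary words of length $M^3$ which, for some value of $G_0$, give $\theta_M\le M^3$ and $\bar G\le\gamma-\eta$.

These words are exponentially rare under $P_0$. Indeed, by \eqref{renewal} there is an $i_0$ with $\gamma_{i_0}(g)\ge\gamma-\eta/2$ for all $g$. By the strong Markov property, the variables $G_i-\gamma_{i_0}(G_{i-i_0})$ are bounded martingale differences along each residue class modulo $i_0$. Hoeffding's inequality, with a union bound over the classes and over $G_0$, gives $P_0(\mathcal A)\le Ce^{-\epsilon M}$.

Define the events
\[
\mathcal A_k=\{(\xi_{k+1},\dots,\xi_{k+M^3})\in\mathcal A\},\qquad
\mathcal L_k=\{Z_k>Z_j\text{ for all }j<k\}.
\]
For $1\le i\le M^{10}$, (ii) and \eqref{time} show that, with probability at least $\eta/\gamma-o(1)$, we have $\theta_i\le M^{30}$ and $\mathcal A_{\theta_i}$ occurs. The $\theta_i$ are distinct and $\mathcal L_{\theta_i}$ always occurs. Therefore
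\begin{equation}\label{many}
\sum_{k=1}^{M^{30}}Q(\mathcal L_k\cap\mathcal A_k)\ge(\eta/\gamma-o(1))M^{10}.
\end{equation}

On the other hand, summing (iii) over $G_0$ and the words of $\mathcal A$ shows that, given $\mathcal A_k$, the law of $(\xi_1,\dots,\xi_k)$ has a decreasing density with respect to $P_0$. The event $\mathcal L_k$ is increasing in these labels. By time reversal, $P_0(\mathcal L_k)$ is the probability that a centred walk stays positive for $k$ steps. Harris's inequality and the coupling give
\[
Q(\mathcal L_k\cap\mathcal A_k)\le P_0(\mathcal L_k)\,Q(\mathcal A_k)\le\frac C{\sqrt k}\Big(P_0(\mathcal A)+\sum_{j=1}^{M^3}\beta_{k+j}\Big).
\]
Sum this over $k\le M^{30}$. For $k\le M^3$ use $\beta_{k+j}\le1$. For $k>M^3$ use $1/\sqrt k\le\sqrt{2/(k+j)}$ and \eqref{deficit}. The total is at most
\[
C\big(M^{15}e^{-\epsilon M}+M^3\cdot M^{3/2}+M^3\cdot M^6\big)=O(M^9),
\]
which contradicts \eqref{many}.
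\end{proof}

\end{document}
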